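# Near-Tight Round Complexity of Dense and Diverse Goal Coverage with a Parallel, Inexact RL Subroutine

Claude

*Autonomous unpublished manuscript*

## Abstract

The DDGC algorithm of Singh, Saket and Raghuveer learns a policy mixture that visits goal states frequently and evenly by solving $K$ RL problems, one after another. If each is solved to accuracy $\eta$, its sub-optimality is $O(1/K+\eta)$ plus a sampling error. We determine how far this guarantee can be improved by any learner that uses the RL solver as a black box. The learner has $K$ rounds, $W$ parallel solver calls per round, and $N$ trajectories of its own. Over finite MDPs with discount factor at least $1/2$, the minimax sub-optimality is

$$\eta+\frac1N+\frac1{KW}+\frac1{K^3}+\frac{\eta^{2/3}}{K^{1/3}}$$

up to factors polylogarithmic in $KW$. With an exact solver, accuracy $\epsilon$ therefore takes about $\epsilon^{-1/3}$ rounds of polynomial width. This improves on the $\epsilon^{-1/2}$ rounds of parallel Frank–Wolfe and is optimal up to logarithms. With a solver whose error is a constant fraction of $\epsilon$, polynomial width saves at most a logarithmic factor over the $1/\epsilon$ rounds of DDGC. The lower bound allows randomized learners, arbitrary state-action rewards and arbitrary output policies. Its instances have large action spaces and no bound on concentrability.

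## 1 Introduction

In many RL tasks a large number of outcomes count as success, and a useful agent should reach many of them. Singh et al. (2025) model this as Multi Goal RL. Given goal states $\mathcal S^+$, they seek a policy mixture $\bar\pi$ whose discounted marginal state distribution $d[\bar\pi]$ maximizes

$$\mathcal Z(\bar\pi)=\sum_{s\in\mathcal S^+}\Big(d[\bar\pi](s)-\tfrac12 d[\bar\pi](s)^2\Big).\tag{1}$$

Each iteration of their algorithm, DDGC, estimates $d[\bar\pi]$ from $N_T$ trajectories, relabels a batch of data with a new reward, and calls a batch RL subroutine. If the subroutine has error $\eta$, their analysis bounds the gap after $K$ iterations by $\tilde O(1/K+\eta+1/\sqrt{N_T})$, apart from horizon truncation.

Every iteration is a complete RL training run that must wait for the previous one. However, one batch can be relabelled with many rewards, and the resulting problems can be solved at the same time. The classical Frank–Wolfe lower bound (Jaggi, 2013; Lan, 2013) limits the total number of runs. It does not say how many must be sequential, or how this depends on the accuracy of each run.

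**Our Contributions.** We answer both questions, up to logarithmic factors, in the black-box model of Section 2.

1. **Lower bound.** For discount factor $\gamma\ge1/2$, every learner with $K$ rounds of $W$ calls has worst-case gap $\tilde\Omega(K^{-3}+\eta^{2/3}K^{-1/3})$, whatever its finite trajectory budget (Lemma 4.2).
2. **Algorithm.** A parallel variant of DDGC attains this bound, plus the unavoidable terms $\eta+1/N+1/(KW)$. It uses one trajectory per call, and its guarantee does not depend on the number of states (Theorems 3.4 and 4.4).
3. **Trade-off.** Consequently, suppose $\eta$ is at most a small constant times $\epsilon$, $W$ is polynomial in $1/\epsilon$, and $N$ is at least a large constant times $1/\epsilon$. Then the number of rounds needed for gap $\epsilon$ is
$$\tilde\Theta\Big(\frac1{W\epsilon}+\frac1{\epsilon^{1/3}}+\frac{\eta^2}{\epsilon^3}\Big).$$
Up to logarithms, the full parallel speed-up requires $\eta\lesssim\epsilon^{4/3}$, and none remains at $\eta\asymp\epsilon$.

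The table compares the methods at gap $O(\epsilon)$, omitting logarithms. Its last column excludes any data used inside the subroutine.

| Method | Solver error | Rounds | Calls | Trajectories |
|---|---|---|---|---|
| DDGC | $\epsilon$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-3}$ |
| Dubois-Taine et al. (2022) | $0$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | assumes exact marginals |
| This paper, upper and lower bound | $\eta\le\epsilon$ | $\epsilon^{-1/3}+\eta^2\epsilon^{-3}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |

### 1.1 Prior Works

**RL with Concave Objectives.** Hazan et al. (2019) reduce the maximization of a concave function of the state distribution to sequential calls to an approximate planner. Zahavy et al. (2021) develop a general primal-dual form of this reduction. We use the same kind of access to the MDP and add parallel calls.

**Parallel Frank–Wolfe.** The closest algorithmic result is that of Dubois-Taine et al. (2022). They perturb the linear oracle and accelerate the resulting smoothed dual. This gives $\tilde O(\epsilon^{-1/2}+1/(W\epsilon))$ rounds with an exact oracle, on any compact convex set, with constants depending on the set and the perturbation. We also use a smoothed dual. Our better exponent relies on marginal distributions having $\ell_1$ norm at most one.

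**Ball Acceleration.** Gaussian smoothing is standard in parallel optimization (Duchi et al., 2012; Bubeck et al., 2019). Carmon et al. (2020) showed that about $(R/\rho)^{2/3}$ minimizations over balls of radius $\rho$ suffice to optimize over radius $R$. Carmon et al. (2023) implement each such minimization in one round by reweighting a pool of Gaussian queries, and Chakrabarty et al. (2023) apply this to $\ell_\infty$-Lipschitz functions. We take the reusable pool from this line of work. Our exponent $1/3$ is the ball-acceleration exponent at $R=\sqrt\epsilon$ and $\rho=\epsilon$. We give a direct analysis that produces a policy mixture and the optimal dependence on $\eta$.

**Inexact Oracles.** Devolder et al. (2014) showed that accelerated first-order methods must accumulate oracle error. Our term $\eta^{2/3}K^{-1/3}$ is a counterpart of this phenomenon for parallel rounds.

**Parallel Lower Bounds.** Hiding a chain of random objects so that each round reveals only one goes back to Nemirovski (1994); see also Balkanski and Singer (2018) and Diakonikolas and Guzmán (2019). We follow this scheme. Our hidden objects are sparse sets of goals, which a reward could separate by heavily penalizing a few states. We prevent this with a redirection option, whose role resembles that of the wall function of Bubeck et al. (2019).

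## 2 Preliminaries

**MDP and Policy Mixture.** We consider finite MDPs with discount factor $\gamma<1$ and goal states $\mathcal S^+\subseteq\mathcal S$. For a policy $\pi$, let $d[\pi](s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s\mid\pi]$. A mixture draws one policy per episode, so $d[\bar\pi]=\mathbb E_{\pi\sim\bar\pi}d[\pi]$. The *gap* of $\bar\pi$ is $\mathcal Z^*-\mathcal Z(\bar\pi)\in[0,1]$, where $\mathcal Z^*$ is the maximum of (1).

**RL Subroutine.** For $r:\mathcal S\times\mathcal A\to\mathbb R$, let $J_r(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tr(s_t,a_t)$. A subroutine is *$\eta$-accurate* if, given $r$, it returns a policy $\mu$ with

$$J_r(\mu)\ge\max_\pi J_r(\pi)-\eta\|r\|_\infty .$$

The answer may depend on $r$, the round number, earlier rounds and private randomness. This permits a batch that grows over time. The answer may not depend on other calls of the same round.

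**Learner.** In each of at most $K$ rounds, a possibly randomized learner submits at most $W$ rewards and then receives the answers. It may also sample at most $N$ trajectories from the start distribution, adaptively, at any time and under any policies. It has no other access to the transitions, and its own computation is not counted. Its output may be any policy mixture, including one that uses policies the subroutine never returned.

**Minimax Gap.** For fixed $\gamma$, let $\mathcal E(K,W,N,\eta)$ be the infimum of all $\epsilon$ such that some learner has gap at most $\epsilon$ with probability at least $2/3$, on every finite MDP and with every $\eta$-accurate subroutine.

### 2.1 Optimization Objective

Let $\phi:\mathcal S^+\to[n]$ group the goals into cells, and let $x[\bar\pi]\in\mathbb R^n$ list the mass of $d[\bar\pi]$ in each cell. These vectors form a compact convex set

$$\mathcal X\subseteq\Sigma:=\{x\ge0:\|x\|_1\le1\}.$$

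We identify $w\in\mathbb R^n$ with the reward equal to $w_{\phi(s)}$ on goals and zero elsewhere. Its optimal value $V(w)=\max_{x\in\mathcal X}\langle w,x\rangle$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$. Unmarked norms are Euclidean.

The procedure $\mathrm{Sample}(\mu)$ follows $\mu$ until an independent time $t$, chosen with probability $(1-\gamma)\gamma^t$. It returns the unit vector of the cell $\phi(s_t)$ if $s_t$ is a goal, and zero otherwise. Its mean is $x[\mu]$.

Call $F:\mathbb R^n\to\mathbb R$ *admissible* if it is concave, $\nabla F$ is 1-Lipschitz, and $\|\nabla F\|_\infty\le1$ on $\Sigma$. Write $F^*=\max_{\mathcal X}F$. The usual collision calculation for hashing shows that $1/\epsilon$ random cells suffice for (1).

**Lemma 2.1** (proved in Supplementary A). *The function $F(x)=\sum_i(x_i-x_i^2/2)$ is admissible, and $F(x[\bar\pi])\le\mathcal Z(\bar\pi)$ for every $\phi$ and $\bar\pi$. If the values of $\phi$ are uniform and pairwise independent, then $\mathbb E_\phi F^*\ge\mathcal Z^*-1/(2n)$.*

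## 3 Algorithm

Algorithm 1 applies to any admissible $F$. It takes an accuracy $\epsilon=2^{-I}$ with $I\ge1$, a width $W$, the solver error $\eta\le\epsilon$, and a radius $\alpha>0$. Define

$$\kappa=\sqrt{2\ln(2n)},\qquad Q=\kappa^2/\alpha^2,\qquad M=\exp\Big(\alpha^2/2+\alpha\sqrt{2\ln(1/\epsilon)}\Big),$$

$$\epsilon_i=2^{-i},\qquad \sigma_i=\epsilon_i/\kappa,\qquad \tau_i=\min\Big\{1,\ \max\big\{(\epsilon_i/Q)^{1/3},\ \eta/\epsilon_i,\ \epsilon_i\big\}\Big\}.$$

**Algorithm 1: Parallel Goal Coverage**

```
π̄ ← any policy;   v ← Sample(π̄);   z ← ∇F(v)
for i = 1,…,I:                                      ▷ a phase
    m ← 1
    while m < 4:                                    ▷ an epoch
        empty the pool;   y_0 ← v;   j ← 0
        repeat                                      ▷ a step
            j ← j + 1
            g_j ← ∇F(y_{j−1});   w_j ← (1−τ_i) z + τ_i g_j
            (μ_j, x̂_j) ← Draw(w_1, w_j, σ_i)
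            y_j ← (m v + 2ε_i (x̂_1+…+x̂_j)) / (m + 2jε_i)
        until τ_i ‖∇F(y_j) − ∇F(v)‖ > α σ_i         ▷ an exit
              or j = ⌊τ_i/ε_i⌋  or  m + jε_i = 4
        (π̄,v,z) ← (m (π̄,v,z) + ε_i Σ_{l≤j} (μ_l, x̂_l, g_l)) / (m + jε_i)
        m ← m + jε_i
return π̄
```

**Algorithm 2: Draw$(w_1,w,\sigma)$**

```
u ← (w − w_1)/σ
loop:
    if the pool is empty:                           ▷ one round
        for W independent ζ ~ N(0, Id), in parallel:
            μ ← RL(w_1 + σζ);   x̂ ← Sample(μ)
        put the W triples (ζ, μ, x̂) in the pool, in index order
    remove the next triple (ζ, μ, x̂) from the pool
    with probability min{1, exp(⟨u,ζ⟩ − ‖u‖²/2)/M}: return (μ, x̂)
```

For the objective of Lemma 2.1, $\nabla F(y)=\mathbf 1-y$ is the DDGC reward. We blend it with the average $z$ of past gradients, so that the reward changes slowly within an epoch. The exit test ensures that $\|w_j-w_1\|\le\alpha\sigma_i$ at every step. One pool of perturbed calls can then serve many consecutive steps.

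Below, the *past* of a step consists of all pool entries examined or discarded before it, together with the coins already tossed.

**Lemma 3.1** (proved in Supplementary B.1). *Write the reward of the entry accepted by Draw as $w+\sigma\xi$. Given the past, the law of $\xi$ is within total variation distance $\epsilon$ of the standard Gaussian, and its density is at most twice the Gaussian density. Draw examines at most $2M$ entries in expectation.*

Fix a phase $i$ and write $\sigma=\sigma_i$ and $\tau=\tau_i$. Let $V_\sigma(w)=\mathbb E V(w+\sigma\zeta)$ for standard Gaussian $\zeta$. The *deficit* of step $l$ is

$$D_l=\frac{V_\sigma(w_l)-(1-\tau)V_\sigma(z)}{\tau}-\langle g_l,\hat x_l\rangle .$$

**Lemma 3.2** (proved in Supplementary B.2). *$\mathbb E[D_l\mid\text{past}]\le11\epsilon_i$.*

The solver error enters this bound as $\eta/\tau$. An inaccurate solver therefore forces a larger $\tau$, which causes more exits.

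For the analysis, let $c_l=F(y_{l-1})-\langle g_l,y_{l-1}\rangle$. Maintain a scalar $c$, initialized to $F(v)-\langle\nabla F(v),v\rangle$ and updated from the $c_l$ exactly as $z$ is updated from the $g_l$. Then $c+\langle z,\cdot\rangle$ is an average of tangent planes of $F$, so

$$c+V(z)\ge F^*.\tag{2}$$

Define the potential $\Psi=m\,[c+V_\sigma(z)-F(v)]$.

**Lemma 3.3** (proved in Supplementary B.3). *An epoch of $j$ steps that starts at $v$ increases $\Psi$ by at most*
$$\epsilon_i\sum_{l\le j}(D_l+2\epsilon_i)-\tfrac18\|\nabla F(y_j)-\nabla F(v)\|^2 .$$

The negative term arises because $y_j$ counts the new samples twice. Each exit thus consumes potential, which limits the number of exits.

**Theorem 3.4** (proved in Supplementary B.4). *Let $F$ be admissible, let $\phi$ be fixed, and let the subroutine be $\eta$-accurate with $\eta\le\epsilon$. Algorithm 1 returns a mixture of at most $6/\epsilon$ policies with $F^*-\mathbb E F(x[\bar\pi])\le41\epsilon$. Its expected number of rounds is at most*

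$$\frac{12M}{W\epsilon}+\mathbb I(W>1)\cdot O\Big(I+Q+\Big(\frac Q\epsilon\Big)^{1/3}+\frac{Q\eta^2}{\epsilon^3}\Big).$$

The choice $\alpha=(2\ln(1/\epsilon))^{-1/2}$ gives $M\le4$ and $Q=4\ln(2n)\ln(1/\epsilon)$.

## 4 Lower Bounds

Throughout this section, $\gamma\in[1/2,1)$.

**One-Decision MDPs.** Our instances have a non-goal start state $s_0$, absorbing goals $1,\dots,n$, and an absorbing non-goal state $\bot$. A *move* is a distribution over the absorbing states. The *null* move goes to $\bot$. Each action executes one move at $s_0$. If a policy mixture lands on the goals with probabilities $p\in\mathbb R^n$, then

$$\mathcal Z=\gamma\|p\|_1-\tfrac{\gamma^2}2\|p\|^2.\tag{3}$$

In particular, if moves played with total probability $\nu$ are replaced by the null move, $\mathcal Z$ falls by at most $\nu$.

For a reward $r$ and an absorbing state $s$, put $r(s)=\max_ar(s,a)$. For a move $o$, put $U_r(o)=\sum_so(s)(r(s)-r(\bot))$. The best return after a first action $a$ with move $o$ is

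$$(1-\gamma)\,r(s_0,a)+\gamma\, r(\bot)+\gamma\, U_r(o).\tag{4}$$

**Levels.** Let $B_1,\dots,B_J$ be random objects, where $J>K$. *Level $j$* is a list of moves, of fixed finite length, determined by $B_j$. Let $U_r^j$ be the maximum of $U_r$ over level $j$ and the null move.

**Lemma 4.1** (proved in Supplementary C.1). *Suppose that for every $t\le K$ and every fixed reward $r$,*

$$\Pr\Big[\max_{j>t}U^j_r>U^t_r+\eta\|r\|_\infty\ \Big|\ B_1,\dots,B_{t-1}\Big]\le\frac1{10KW}.\tag{5}$$

*Then for every $N$ and $\nu>0$, there is a random MDP whose non-null moves come from these levels, and an $\eta$-accurate subroutine, with the following property. For every learner, with probability at least $4/5$, every listed move is executed by some action, and the output plays levels above $K$ with probability at most $\nu$.*

**The Main Construction.** For an integer $k\ge2$, set

$$J=4K,\qquad n=Jk,\qquad \Delta=\frac1{Kk},\qquad b=\frac{\Delta}{64K}.$$

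Let $(B_1,\dots,B_J)$ be a uniformly random ordered partition of the goals into blocks of size $k$. Level $j$ has one move for each set $T\subseteq[n]$ and each goal $g$. This move acts as follows.

1. With probability $jb$, go to $\bot$. Otherwise draw $s$ uniformly from $B_j$.
2. If $s\notin T$, go to $s$.
3. If $s\in T$, *redirect*: go to $g$ with probability $1-\Delta$, and to $\bot$ otherwise.

Redirection loses too much return to replace undiscovered blocks. Its purpose is to confine the effective rewards of all goals to a window of relative width $\Delta$, whatever reward is submitted. The values of undiscovered blocks then fluctuate by only about $\Delta/\sqrt k$. This fluctuation can be hidden by either the handicap $b$ or the solver error $\eta$, and these two cases give the two terms below.

**Lemma 4.2** (proved in Supplementary C.2). *Let $L=\ln(80K^2W)$. If $\eta\le1/K$, then for every $N$,*
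$$\mathcal E(K,W,N,\eta)=\Omega\Big(\frac1{K^3L}+\Big(\frac{\eta^2}{KL}\Big)^{1/3}\Big).$$

The remaining terms come from standard examples adapted to our model.

**Lemma 4.3** (proved in Supplementary C.3). *For $\eta\in[0,1]$, $\mathcal E(K,W,N,\eta)\ge\max\{\frac{\eta}{16},\frac1{32KW},\frac1{800N}\}$.*

**Theorem 4.4** (proved in Supplementary D). *There are universal constants $C_1,C_2>0$ such that for all $\gamma\in[1/2,1)$, all $\eta\in[0,1]$ and all positive integers $K,W,N$,*

$$\mathcal E\ \ge\ C_1\Big[\eta+\frac1N+\frac1{KW}+\frac1{K^3L}+\Big(\frac{\eta^2}{KL}\Big)^{1/3}\Big],$$

$$\mathcal E\ \le\ C_2\Big[\eta+\frac1N+\frac1{KW}+\frac{\ln^2(2K)}{K^3}+\Big(\frac{\eta^2\ln^2(2K)}{K}\Big)^{1/3}\Big].$$

The two terms of the DDGC guarantee $O(1/K+\eta)$ balance at $\eta=1/K$. There the lower bound is $\Omega(1/(KL^{1/3}))$, so parallel calls can improve that guarantee by at most a factor $O(L^{1/3})$.

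## 5 Conclusion

We have characterized black-box goal coverage in terms of rounds, parallel width, trajectories and solver accuracy, up to logarithmic factors. The rate $1/K$ improves to nearly $1/K^3$ when the solver is accurate and about $K^2$ calls run in parallel. It is essentially optimal at any polynomial width when the solver error is of order $1/K$.

The model takes $\eta$ as given and does not count the cost of achieving it. The lower bound is a worst case over MDPs and $\eta$-accurate subroutines. Better rates may be possible under bounded concentrability, or by exploiting the structure of a particular solver's errors.

# Supplementary Materials

## A Proof of Lemma 2.1

Admissibility follows from $\nabla F(x)=\mathbf 1-x$. Expanding the squares gives

$$\mathcal Z(\bar\pi)-F(x[\bar\pi])=\tfrac12\sum_{s\ne s'\in\mathcal S^+}\mathbb I(\phi(s)=\phi(s'))\,d[\bar\pi](s)\,d[\bar\pi](s').$$

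This is nonnegative, and its mean is at most $1/(2n)$. Applying the latter bound to a maximizer of $\mathcal Z$ gives the last claim. ∎

## B Analysis of the Algorithm

We use two standard facts. First, $\mathbb E\|\zeta\|_\infty\le\kappa$ for standard Gaussian $\zeta\in\mathbb R^n$. With Jensen's inequality, this gives in phase $i$

$$V\le V_\sigma\le V+\epsilon_i.\tag{6}$$

Second, a concave $F$ on $\mathbb R^n$ with 1-Lipschitz gradient satisfies, for all $x,y$ (Nesterov, 2004, Theorem 2.1.5),

$$\tfrac12\|\nabla F(x)-\nabla F(y)\|^2\ \le\ F(y)+\langle\nabla F(y),x-y\rangle-F(x)\ \le\ \tfrac12\|x-y\|^2.\tag{7}$$

Since $\eta\le\epsilon_i$, we have $\tau_i\ge\max\{\eta/\epsilon_i,\epsilon_i\}$. All the vectors $v$, $y_l$ and $\hat x_l$ lie in $\Sigma$, so $\|z\|_\infty,\|g_l\|_\infty\le1$.

### B.1 Proof of Lemma 3.1

No answer depends on another call of its round. Hence, given the past, the vectors $\zeta$ still to be examined are independent standard Gaussians. Let $f$ be their density and let $\Lambda(\zeta)=\exp(\langle u,\zeta\rangle-\|u\|^2/2)$. Then $\Lambda f$ is the density of $N(u,\mathrm{Id})$.

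Under $\Lambda f$, the variable $\ln\Lambda$ is Gaussian with mean $\|u\|^2/2$ and variance $\|u\|^2\le\alpha^2$. By the choice of $M$, it exceeds $\ln M$ with probability at most $\epsilon$. Therefore

$$p_0:=\int\min\{\Lambda,M\}f\in[1-\epsilon,1].$$

Each entry is accepted with probability $p_0/M\ge1/(2M)$. The accepted $\zeta$ has density $\min\{\Lambda,M\}f/p_0\le2\Lambda f$. This density and $\Lambda f$ both dominate $\min\{\Lambda,M\}f$, so their total variation distance is at most $1-p_0\le\epsilon$. Finally, $\xi=\zeta-u$. ∎

Acceptance does not depend on the entry's sample. Thus $\hat x_l$ has mean $x[\mu_l]$ given the past and $\mu_l$.

### B.2 Proof of Lemma 3.2

Drop the index $l$ and condition on the past. Let $x=x[\mu]$. The accepted reward is

$$r=w+\sigma\xi=(1-\tau)(z+\sigma\xi)+\tau g+\tau\sigma\xi.$$

We have $\langle r,x\rangle\ge V(r)-\eta\|r\|_\infty$ and $\langle z+\sigma\xi,x\rangle\le V(z+\sigma\xi)$. Hence, with $Y(\xi)=V(w+\sigma\xi)-V(z+\sigma\xi)$,

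$$\tau\langle g,x\rangle\ \ge\ Y(\xi)+\tau V(z+\sigma\xi)-\tau\sigma\|\xi\|_\infty-\eta\|r\|_\infty .$$

We bound the four expectations using Lemma 3.1.

- Since $|Y|\le\|w-z\|_\infty\le2\tau$, the total variation bound gives $\mathbb EY\ge V_\sigma(w)-V_\sigma(z)-4\tau\epsilon_i$.
- The density bound gives $\mathbb E\,\sigma\|\xi\|_\infty\le2\epsilon_i$.
- By this and (6), $\mathbb EV(z+\sigma\xi)\ge V(z)-2\epsilon_i\ge V_\sigma(z)-3\epsilon_i$.
- Finally, $\eta\,\mathbb E\|r\|_\infty\le\eta(1+2\epsilon_i)\le2\tau\epsilon_i$.

Summing gives $\tau\,\mathbb E\langle g,x\rangle\ge V_\sigma(w)-(1-\tau)V_\sigma(z)-11\tau\epsilon_i$. The lemma follows because $\mathbb E\langle g,\hat x\rangle=\mathbb E\langle g,x\rangle$. ∎

### B.3 Proof of Lemma 3.3

A superscript $+$ marks values after the epoch. By definition,

$$m^+c^+-mc=\epsilon_i\sum_lc_l.\tag{8}$$

Next, substituting $g_l=(w_l-(1-\tau)z)/\tau$ gives

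$$m^+z^+=\Big(m-j\epsilon_i\frac{1-\tau}{\tau}\Big)z+\frac{\epsilon_i}\tau\sum_lw_l.$$

The coefficients sum to $m^+$. They are nonnegative because $j\epsilon_i\le\tau$ and $m\ge1$. By convexity of $V_\sigma$,

$$m^+V_\sigma(z^+)-mV_\sigma(z)\le\frac{\epsilon_i}\tau\sum_l\big[V_\sigma(w_l)-(1-\tau)V_\sigma(z)\big].\tag{9}$$

Let $m_l=m+2l\epsilon_i$, so that $y_l-y_{l-1}=(2\epsilon_i/m_l)(\hat x_l-y_{l-1})$. The squared diameter of $\Sigma$ is at most $2$. The right inequality in (7) therefore gives

$$m_lF(y_l)-m_{l-1}F(y_{l-1})\ge2\epsilon_i\big(c_l+\langle g_l,\hat x_l\rangle\big)-4\epsilon_i^2.\tag{10}$$

Now $m^+=\frac12(m+m_j)$ and $m^+v^+=\frac m2v+\frac{m_j}2y_j$. Apply the left inequality in (7) with base point $v^+$ to $v$ and to $y_j$. Add the results with weights $m/2$ and $m_j/2$, both at least $1/2$. The linear terms cancel, leaving

$$\begin{aligned}m^+F(v^+)-\tfrac m2F(v)-\tfrac{m_j}2F(y_j)&\ge\tfrac14\|\nabla F(v)-\nabla F(v^+)\|^2+\tfrac14\|\nabla F(y_j)-\nabla F(v^+)\|^2\\&\ge\tfrac18\|\nabla F(y_j)-\nabla F(v)\|^2.\end{aligned}$$

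Adding half the sum of (10) over $l$ yields

$$m^+F(v^+)-mF(v)\ge\epsilon_i\sum_l\big(c_l+\langle g_l,\hat x_l\rangle-2\epsilon_i\big)+\tfrac18\|\nabla F(y_j)-\nabla F(v)\|^2.$$

Subtracting this from the sum of (8) and (9) proves the lemma. ∎

### B.4 Proof of Theorem 3.4

**Weights.** Phase $i$ has exactly $3/\epsilon_i$ steps, so there are $6/\epsilon-6$ steps in all. At the end of phase $i'$, each step of phase $i\le i'$ has the deterministic weight $\epsilon_i4^{-(i'-i+1)}$ in both $v$ and $\bar\pi$. The initial policy has weight $4^{-i'}$.

Thus, at the end of each phase, $e=v-x[\bar\pi]$ is a sum of martingale differences with deterministic weights, and $\mathbb Ee=0$. Each difference has second moment at most one, so at termination

$$\mathbb E\|e\|^2\le16^{-I}+\sum_{i\le I}3\epsilon_i16^{-(I-i+1)}\le\epsilon.\tag{11}$$

**Potential.** Let $G_i=\mathbb E[c+V(z)-F(v)]$ at the end of phase $i$. Since $\mathbb Ev\in\mathcal X$, inequality (2) and concavity give

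$$G_i\ge F^*-\mathbb EF(v)\ge0.$$

Initially $G_0=\mathbb E\max_{x\in\mathcal X}\langle\nabla F(v),x-v\rangle\le2$.

By (6), $\mathbb E\Psi$ is at most $G_{i-1}+\epsilon_i$ at the start of phase $i$, and at least $4G_i$ at its end. Let $X_i$ be the number of exits in the phase. Sum Lemma 3.3 over its epochs, apply Lemma 3.2 to its $3/\epsilon_i$ steps, and use $\alpha^2\sigma_i^2=\epsilon_i^2/Q$. This gives

$$4G_i+\frac{\epsilon_i^2}{8Q\tau_i^2}\,\mathbb EX_i\le G_{i-1}+40\epsilon_i .$$

By induction, $G_i\le20\epsilon_i$ and $\mathbb EX_i\le640\,Q\tau_i^2/\epsilon_i$.

**Gap.** Let $x=x[\bar\pi]$ at termination. Let $x^*$ maximize $F$ on $\mathcal X$ and let $g^*=\nabla F(x^*)$, so that $\langle g^*,x-x^*\rangle\le0$. The right inequality in (7) and Young's inequality give

$$F(x)\ge F(v)-\langle g^*,e\rangle-\tfrac12\|\nabla F(v)-g^*\|^2-\|e\|^2 .$$

The left inequality in (7) gives

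$$\tfrac12\|\nabla F(v)-g^*\|^2\le F^*-F(v)+\langle g^*,e\rangle .$$

Taking expectations and using (11), we obtain $F^*-\mathbb EF(x)\le2G_I+\epsilon\le41\epsilon$.

**Rounds.** In phase $i$, at most $(3/\epsilon_i)/\lfloor\tau_i/\epsilon_i\rfloor\le6/\tau_i$ epochs end by the length condition, and one ends the phase. The definition of $\tau_i$ gives

$$1/\tau_i\le1+(Q/\epsilon_i)^{1/3},\qquad Q\tau_i^2/\epsilon_i\le(Q/\epsilon_i)^{1/3}+Q\eta^2/\epsilon_i^3+Q\epsilon_i .$$

Summing the geometric series, the expected number of epochs is $O(I+Q+(Q/\epsilon)^{1/3}+Q\eta^2/\epsilon^3)$.

An epoch that examines $t$ entries uses $\lceil t/W\rceil\le t/W+\mathbb I(W>1)$ rounds. By Lemma 3.1, the whole run examines at most $12M/\epsilon$ entries in expectation. ∎

## C Proofs of the Lower Bounds

Given $r$, *rank* the actions by decreasing $r(s_0,a)$, breaking ties by index. The *exact planner* returns the highest-ranked maximizer of (4). At absorbing states it acts greedily with a fixed tie-breaking rule.

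It suffices to give random instances on which every learner succeeds with probability below $2/3$. Averaging then gives a fixed bad instance for each learner.

### C.1 Proof of Lemma 4.1

Let $\ell$ be the total length of the lists, and let $0<q<1/\ell$. Take $A$ actions. Independently of one another and of the $B_j$, assign each action to each list position of level $j$ with probability $q^j$. With the remaining probability, assign it the null move.

Call this MDP $\mathcal M$. Let $\mathcal M_t$ be obtained by making all actions of levels above $t$ null. In round $t$, the subroutine returns the exact planner's answer for $\mathcal M_t$ if that answer is $\eta$-accurate in $\mathcal M$. Otherwise it returns the exact planner's answer for $\mathcal M$. It is therefore always $\eta$-accurate.

Define a *reference run* in which round $t$ is always answered by the exact planner for $\mathcal M_t$, and trajectories requested after exactly $t$ rounds are drawn from $\mathcal M_t$. Until the answers of round $t$ arrive, this run depends only on $B_1,\dots,B_{t-1}$, the assignment of actions to levels below $t$, and independent random seeds.

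Condition on these data, and call the actions outside levels $1,\dots,t-1$ *remaining*. Their assignments are independent, identically distributed, and independent of $B_t,\dots,B_J$. Each is non-null with probability at most $\ell q$.

Consider a reward $r$ submitted in round $t$. Let $o$ be the first position in level $t$ that maximizes $U_r$. There are three bad events.

(a) The top-ranked remaining action is non-null. This has probability at most $\ell q$.

(b) Among the actions assigned to $o$ or to a level above $t$, the top-ranked one has level above $t$. Conditioning also on $B_t$, this has probability at most $\ell q^{t+1}/q^t=\ell q$.

(c) The event in (5) occurs.

Suppose none occurs. An action of level above $t$ is null in $\mathcal M_t$ and is outranked by a truly null action, so the planner for $\mathcal M_t$ does not return it. The returned policy thus has the same value in $\mathcal M_t$ and $\mathcal M$.

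Moreover, every action of level above $t$ is outranked both by a null action and by an action assigned to $o$. By (4) and the failure of (c), its value in $\mathcal M$ exceeds the better of these two by at most $\eta\|r\|_\infty$. All other actions have the same value in both MDPs. So the reference answer is $\eta$-accurate, and the actual subroutine returns it.

A trajectory requested after $t$ rounds can be coupled to agree in the two runs unless its first action has level above $t$. This has probability at most $\ell q$. Likewise, the probability that the reference output assigns to levels above $K$ has mean at most $\ell q$.

By a union bound and Markov's inequality, the runs agree and both conclusions hold, except with probability at most

$$\tfrac1{10}+(2KW+N+1/\nu)\,\ell q+\ell(1-q^J)^A.$$

This is at most $1/5$ if we choose $q$ small and then $A$ large. ∎

### C.2 Proof of Lemma 4.2

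Use the main construction with

$$k=\Big\lceil\min\Big\{(256K)^2L,\ \big(16L/(\eta K)^2\big)^{1/3}\Big\}\Big\rceil,$$

where the second entry is infinite if $\eta=0$. Since $\eta K\le1$ and $L>4$, the minimum exceeds $4$. Hence $\Delta\le1/2$ and

$$\Delta=\Omega\big(1/(K^3L)+(\eta^2/(KL))^{1/3}\big).$$

**Condition (5).** Fix $r$ and $t$. For each goal $s$ let $\rho(s)=r(s)-r(\bot)$, and let $\rho^*=\max_s\rho(s)\le2\|r\|_\infty$. If $\rho^*\le0$, then every $U_r^j$ is zero and (5) holds.

Otherwise, a best move in each level redirects the goals with $\rho(s)<(1-\Delta)\rho^*$ to a maximizer of $\rho$. Define

$$\psi(s)=\min\Big\{1,\frac{\rho^*-\rho(s)}{\Delta\rho^*}\Big\}\in[0,1],$$

and let $\psi_j$ be its average over $B_j$. Then $U_r^j=\rho^*(1-jb)(1-\Delta\psi_j)$. For $j>t$,

$$\frac{U_r^j-U_r^t}{\rho^*}=(1-tb)\Delta(\psi_t-\psi_j)-(j-t)b(1-\Delta\psi_j)\le\Delta|\psi_t-\psi_j|-\frac b2.\tag{12}$$

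Put

$$\theta=\frac{b+\eta}{4\Delta}=\frac1{256K}+\frac{\eta Kk}4 .$$

Whichever entry attains the minimum defining $k$, we have $k\theta^2\ge L$.

Given $B_1,\dots,B_{t-1}$, each $B_j$ with $j\ge t$ is a uniform $k$-subset of the other goals. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), $\psi_j$ differs from the mean of $\psi$ over those goals by more than $\theta$ with probability at most $2e^{-2k\theta^2}$. The probability that this happens for some $j\ge t$ is at most $8Ke^{-2L}\le1/(10KW)$. Outside that event, (12) is at most $2\Delta\theta-b/2=\eta/2$. This proves (5).

**The optimum.** Suppose all moves are available. Mix the $J$ levels uniformly, with $T=\emptyset$. Then $\|p\|_1\ge1-Jb=1-\Delta/16$ and $\|p\|^2\le1/n=\Delta/4$. By (3) and $\gamma\ge1/2$,

$$\mathcal Z^*\ge\gamma-\gamma\Delta/16-\gamma^2\Delta/8\ge\gamma-\gamma^2\Delta/4.$$

**The learner.** Consider a mixture that plays only null moves and levels $1,\dots,K$. Let $\omega$ be its probability of reaching a goal without redirection. Then $\|p\|_1\le\omega+(1-\omega)(1-\Delta)$. The mass $\omega$ lies on the $Kk$ goals of $B_1\cup\dots\cup B_K$, so $\|p\|^2\ge\omega^2\Delta$. Hence

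$$\mathcal Z\le\gamma-\gamma^2\Delta\,(1-\omega+\omega^2/2)\le\gamma-\gamma^2\Delta/2 .$$

Apply Lemma 4.1 with $\nu=\Delta/32$. With probability at least $4/5$, the learner's gap is at least $\gamma^2\Delta/4-\nu\ge\Delta/32$. ∎

### C.3 Proof of Lemma 4.3

**Solver error.** Assume $\eta>0$, and take one goal and $K+1$ levels of one move each. Levels $1,\dots,K$ reach the goal with probability $(1-\eta)/2$. Level $K+1$ reaches it with probability $1/2$. The event in (5) never occurs. The function $x-x^2/2$ has slope at least $1/2$ on $[0,1/2]$. So Lemma 4.1 with $\nu=\eta/16$ gives a gap of at least $\gamma\eta/4-\nu\ge\eta/16$, with probability at least $4/5$.

**Total calls.** We hide the simplex example of Jaggi (2013) among many actions. Take $n=2KW$ goals and $A$ actions. Independently, each action is assigned to each goal with probability $q$, and is null otherwise. An action assigned to a goal reaches it surely. The subroutine is the exact planner, which may return the same action for several rewards.

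Process the calls one at a time, and *expose* to the learner the moves of the following actions:

1. the first action of each trajectory, if it is not yet exposed;
2. before each call, the top-ranked unexposed action;
3. the action returned by each call.

Suppose all exposures of the first two kinds have so far been null. We claim that the unexposed moves are then conditionally independent, each distributed as its prior restricted to a set containing the null move.

Indeed, once the returned action and its move are known, the answer says only that no other action is preferred to it. This is a separate constraint on each action. The null move satisfies the constraint for every unexposed action, since the planner did not prefer even the higher-ranked null action exposed just before the call. The claim follows by induction.

Each unexposed action is therefore non-null with conditional probability at most $nq$. Except with probability at most $(KW+N+1/\nu)nq+n(1-q)^A$, every goal is reachable, and the output places mass at most $\nu$ on goals other than the at most $n/2$ returned ones. This exceptional probability is below $1/5$ for small $q$ and large $A$.

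On the good event, (3) gives $\mathcal Z^*=\gamma-\gamma^2/(2n)$, while the output has $\mathcal Z\le\gamma-\gamma^2/n+\nu$. Taking $\nu=1/(16n)$ leaves a gap of at least $1/(32KW)$.

**Trajectories.** We use Le Cam's two-point method. Take two goals and two actions $a_\pm$. Action $a_\pm$ reaches the first goal with probability $\frac12\pm\frac14+\vartheta$, and the second goal otherwise. Here $\vartheta\in\{\vartheta_0,-\vartheta_0\}$ and $\vartheta_0=(200N)^{-1/2}$.

The difference between the values (4) of the two actions does not depend on $\vartheta$. Hence the exact planner's answers reveal nothing about it. A mixture that plays $a_+$ with probability $\omega$ has gap $\gamma^2(\omega/2-1/4+\vartheta)^2$. No output has gap below $\gamma^2\vartheta_0^2$ in both instances.

All landing probabilities lie in $[1/8,7/8]$. Each trajectory therefore contributes at most $(2\vartheta_0)^2\cdot64/7$ to the KL divergence between the two runs. The total is below $0.19$, so by Pinsker's inequality the runs have total variation distance below $1/3$. No learner can have gap below $\gamma^2\vartheta_0^2$ with probability $2/3$ in both instances. Finally, $\gamma^2\vartheta_0^2\ge1/(800N)$. ∎

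## D Proof of Theorem 4.4

**Lower bound.** If $\eta\le1/K$, combine Lemmas 4.2 and 4.3. If $\eta>1/K$, the last two terms of the claimed bound are each at most $\eta$, so Lemma 4.3 suffices.

**Upper bound.** Gaps are at most one, so we may assume $N\ge2$. Reserve one trajectory for initialization.

First suppose $N-1\ge K$. Use width $W'=\min\{W,\lfloor(N-1)/K\rfloor\}$. Then $K$ rounds respect all budgets, and $1/(KW')\le1/(KW)+4/N$. For a large universal constant $C_0$, let $\epsilon$ be the least integer power of $2$ that is at least

$$C_0\Big[\eta+\frac1{KW'}+\frac{\ln^2(2K)}{K^3}+\Big(\frac{\eta^2\ln^2(2K)}K\Big)^{1/3}\Big].$$

If $\epsilon>1/2$, the bound is trivial. Otherwise, run Algorithm 1 with $n=1/\epsilon$, $\alpha=(2\ln(1/\epsilon))^{-1/2}$, and the objective and random $\phi$ of Lemma 2.1. By that lemma and Theorem 3.4, the expected gap in $\mathcal Z$ is at most $42\epsilon$.

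Here $M\le4$ and $I+Q=O(\ln^2(2/\epsilon))=O((Q/\epsilon)^{1/3})$. Since $\epsilon\ge K^{-3}$, we also have $Q=O(\ln^2(2K))$. For $C_0$ large enough, Theorem 3.4 therefore bounds the expected number of rounds by $K/6$.

Stop with an arbitrary output if the algorithm requests more than $K$ rounds. By two applications of Markov's inequality, with probability at least $2/3$ it finishes in time and has gap at most $252\epsilon$.

Now suppose $N-1<K$. Use width one and at most $N-1$ rounds. The second term in the round bound of Theorem 3.4 vanishes, so the same argument applies with $\epsilon=O(\eta+1/N)$. ∎
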